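# Approximating The Smallest Singular Value At All Shifts In Nearly Cubic Time

Claude

*Autonomous unpublished manuscript*

ABSTRACT

A randomized algorithm based on one Hessenberg reduction and QR decompositions (QRDs) approximates $\sigma_{\min}(A-zI)$ for all complex $z$ at once, with relative error $\epsilon$ plus absolute error $\delta\|A\|_2$. Up to powers of $\log(n/\epsilon\delta)$, it inspects $n/\epsilon$ shifts and costs $n^3/\epsilon^2$ operations of logarithmic precision. Afterwards each shift costs a logarithmic number of operations.

For fixed $\epsilon$ this gives nearly cubic estimates of Wilkinson's distance, of $\mathrm{sep}_\lambda$, of the distance to uncontrollability with a fixed number of inputs, and of the Kreiss constant of a matrix with stability margin at least $\delta\|A\|_2$. We also show that in general no unitary reduction makes the unpivoted QRD reveal singularity at all shifts, whereas pivoting between two columns suffices within a factor $O(n^{3/2})$.

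## §1. INTRODUCTION

Many matrix computations need to know how close $A-zI$ is to a singular matrix for a large number of shifts $z$. Li [1] solves inverse eigenvalue problems by driving to zero the last diagonal entries in the QRDs of $n$ shifted matrices. He computes these in two ways:

(i) With column pivoting, at a total cost of $O(n^4)$.

(ii) After one reduction to Hessenberg form, moving at most one column, at a total cost of $O(n^3)$.

The second way is less reliable in his tests, and he suggests that it reveals singularity less well. This raises the question of how much can be learned about the shifted matrices at the cost of (ii). We ask for all shifts at once.

NOTATION: $A^H$ is the conjugate transpose, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $\sigma_1\ge\dots\ge\sigma_n$ are singular values. $D(z,r)$ is an open disc. A Gaussian matrix has independent standard complex normal entries. The letters $c,C$ denote positive absolute constants. An *operation* is an arithmetic operation, a comparison, a square root, an exponential, a logarithm, or a uniform or normal random draw. Throughout,

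$$n\ge2,\qquad 0<\epsilon,\delta\le\tfrac12,\qquad L=\log\frac{n}{\epsilon\delta}.$$

We allow $p$ additional rows, $0\le p\le n$. The main case is $p=0$.

PROBLEM S. *Let $A\in\mathbb C^{n\times n}$, $B\in\mathbb C^{p\times n}$, and*

$$M(z)=\begin{pmatrix}A-zI\\ B\end{pmatrix},\qquad s(z)=\sigma_n(M(z)),\qquad \|M(0)\|_2\le1 .$$

*Compute a table from which one can quickly evaluate a function $\hat s$ with*

$$|\hat s(z)-s(z)|\le\epsilon s(z)+\delta\qquad\text{for all } z\in\mathbb C. \tag{1.1}$$

For $p=0$ this is the problem of approximating all pseudospectra of $A$. The standard method reduces $A$ once and then runs inverse iteration at each of $N$ grid points, which takes order $n^3+Nn^2$ operations (Lui [2], Trefethen [3]; see [4] for a blocked form). Exclusion tests [5] and reduced bases [6] save work in practice, but we know of no bound for them of the kind proved here.

Minimizing $s$ over $\mathbb C$ gives the distance to uncontrollability. Gu [7] estimates it within a factor two by an $O(n^6)$ test, improved in [8] to $O(n^4)$ on average and $O(n^5)$ in the worst case. The same orders hold for the Kreiss constant [9], and the test for $\mathrm{sep}_\lambda$ in [10] costs $O(n^6)$. Mitchell's certificates [11] cost $O(n^3)$ per function value, with no a priori bound on the number of values.

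Our main result, Theorem 3.2, solves Problem S with probability at least $1-\delta$ in

$$O\big((p+1)\,n^3\epsilon^{-2}L^7\big)$$

operations with $O(L)$ bits of precision. Each evaluation of $\hat s$ then takes $O(L)$ operations. Nothing is assumed about eigenvalue gaps or eigenvector conditioning. The reason is that the norm of any vector polynomial of degree $n$ can be recovered, outside a few tiny squares, from about $n/\epsilon$ of its values.

Some ingredients are borrowed. Gallestey [5] used subharmonicity of the resolvent norm to exclude regions. Local harmonic expansions on a quadtree come from the fast multipole method [12], although there the charges are known and here they are not. We also use Gaussian regularization as in [13], and Dixon's norm estimate [14].

In §2 we study what one reduction can do for the diagonal of a QRD. §3 contains the algorithms and their analysis. In §4 we treat four global problems, and obtain full accuracy at shifts with a singular value gap.

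## §2. QR DECOMPOSITION (QRD) AND NEAR-SINGULARITY

In this section $p=0$. Let $U$ be unitary and let $(A-zI)U=QR$ be a QRD. Then $R=(r_{ij})$ is also a triangular factor of $U^HAU-zI$. If $z$ is not an eigenvalue, $U^H(A-zI)^{-1}=R^{-1}Q^H$, so that

$$\|(Ue_j)^H(A-zI)^{-1}\|_2\ge 1/|r_{jj}|,\qquad\text{with equality for } j=n. \tag{2.1}$$

For a single matrix, a random $U$ removes the need for pivoting [15]. For all shifts together this fails.

THEOREM 2.1. *For every $\kappa\ge1$ there is $A\in\mathbb C^{3\times3}$ with the following property. For every unitary $U$ there is a shift $z$, not an eigenvalue, at which $\min_j|r_{jj}|>\kappa s(z)$.*

PROOF: Put $t=1/(4\kappa^2)$ and

$$A=\begin{pmatrix}0&t^2&0\\0&0&1\\0&0&0\end{pmatrix},\qquad N(z)=\operatorname{adj}(zI-A)=\begin{pmatrix}z^2&t^2z&t^2\\0&z^2&z\\0&0&z^2\end{pmatrix}.$$

Let $x(z)$ be the last column of $N(z)$, and let $0<|z|\le t$. Then $\|x\|_2\ge|z|$, and the other two columns have Frobenius norm at most $2t\|x\|_2$. The singular values of $A-zI$ satisfy $\sigma_1\le2$, $\sigma_1\sigma_2=\|N\|_2\ge|z|$ and $\sigma_1\sigma_2\sigma_3=|z|^3$. Hence $\sigma_3\le2t\sigma_2$, and

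$$|r_{ii}r_{jj}|\ge\sigma_2\sigma_3\ge2\kappa^2s(z)^2\qquad(i\ne j).$$

So the three sets $\{z:|r_{jj}|\le\kappa s(z)\}$ are disjoint and relatively closed in the punctured disc. If they cover it, then by connectedness one of them does.

For that $j$ put $f(z)=(Ue_j)^Hx(z)$. By (2.1), $\|(Ue_j)^HN\|_2\ge\|x\|_2/\kappa$, whence

$$|f(z)|\ge(1/\kappa-2t)\|x(z)\|_2\ge\|x(z)\|_2/(2\kappa).$$

By continuity this also holds at $0$. Thus $f$ has no zero in $|z|\le t$. The minimum modulus principle gives $t^2\ge|f(0)|\ge t/(2\kappa)$, which is false. ■

THEOREM 2.2. *For any $A\in\mathbb C^{n\times n}$ one can compute in $O(n^3)$ operations a random unitary $U$ such that $U^HAU$ has at most two nonzero subdiagonals and the following holds with probability at least $9/10$. For every $z$ outside the spectrum, one of the two orderings of the last two columns of $U^HAU-zI$ gives a QRD with*

$$s(z)\le|r_{nn}|\le Cn^{3/2}s(z).$$

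*Both QRDs cost $O(n^2)$.*

PROOF: Let $G$ be a $2\times n$ Gaussian matrix. Let the last two columns $U_2$ of $U$ be an orthonormal basis of the range of $G^H$. Householder transformations of the first $n-2$ coordinates, chosen from the last row upwards, give the band form without changing $U_2$.

Let $N(z)=\operatorname{adj}(zI-A)$. In the projective space of matrices, the points $[N(z)]$ lie on an algebraic curve of degree less than $n$. Such a curve has area at most $Cn$ by Wirtinger's theorem. By Lelong's inequality it has area at least $c\rho^2$ within distance $\rho\le1$ of each of its points (see [16]). So there are at most $Cn/\rho^2$ matrices $X$ with $\|X\|_F=1$ such that every $N(z)/\|N(z)\|_F$ is within $\rho$ of a unimodular multiple of one of them.

For each such $X$ and $t>0$,

$$\Pr(\|GX\|_F\le t)\le e\,\mathbb E\,e^{-\|GX\|_F^2/t^2}=e\prod_i\big(1+\sigma_i(X)^2/t^2\big)^{-2}\le et^4 .$$

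Also $\|G\|_F\le10\sqrt n$ with probability at least $0.98$. Take $\rho=t/(20\sqrt n)$ and $t=c/n$ with $c$ small. Then, with probability at least $9/10$, the bound on $\|G\|_F$ holds and $\|GN(z)\|_F\ge\frac t2\|N(z)\|_F$ for all $z$. Hence $\|U_2^HN(z)\|_F\ge cn^{-3/2}\|N(z)\|_F$, and (2.1) completes the proof. ■

Thus the $n$ QRDs in each iteration of [1] can be made to reveal singularity at a total cost of $O(n^3)$. We now replace the factor $Cn^{3/2}$ by $1+\epsilon$, and the cost $O(n^2)$ per shift by $O(L)$.

## §3. FORMULATIONS AND ALGORITHMS

**3.1. Formulations.** The function $s$ is Lipschitz with constant $1$. This suggests

FORMULATION I. *Tabulate $s$ on a grid of mesh $\delta$.*

That takes order $\delta^{-2}$ values. Instead, let $F_1(z)$ and $F_2(z)$ be the compound matrices of $M(z)$ of orders $n$ and $n-1$. They are nonzero polynomials in $z$ of degree at most $n$, and

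$$\|F_1(z)\|_2=\sigma_1\cdots\sigma_n=|r_{11}\cdots r_{nn}|,\qquad \|F_2(z)\|_2=\sigma_1\cdots\sigma_{n-1}, \tag{3.1}$$

where $M(z)=QR$ is any QRD. The compounds themselves are never formed.

FORMULATION II. *Approximate $u_i=\log\|F_i\|_2$, $i=1,2$, by piecewise harmonic functions, and use $\log s=u_1-u_2$.*

More generally, let $F\not\equiv0$ be a polynomial of degree at most $n$ with values in a finite-dimensional complex normed space. Then $u=\log\|F\|$ is subharmonic. We use the following standard facts [17].

(P1) The Riesz measure $\mu=\frac1{2\pi}\Delta u$ has total mass at most $n$.

(P2) On a disc $D(z_0,r)$, the function $u$ equals its least harmonic majorant minus the Green potential of $\mu$. The mean of this potential over $|z-z_0|=r/2$ is at most $\mu(D(z_0,r))\log2$.

(P3) (Harnack) A nonnegative harmonic function $g$ on $D(z_0,r)$ satisfies $\frac{r-\rho}{r+\rho}g(z_0)\le g(z)\le\frac{r+\rho}{r-\rho}g(z_0)$ for $|z-z_0|\le\rho<r$.

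(P4) (Bernstein) The maximum of $u$ on $\bar D(z_0,2r)$ exceeds its maximum on $\bar D(z_0,r)$ by at most $n\log2$.

**3.2. Algorithms.** Put

$$d=\lceil C_0L\rceil,\qquad K=2d+1,\qquad\theta=\frac\epsilon{100},\qquad\eta=\frac{\theta}{80(d+1)} .$$

The absolute constant $C_0$ is taken so large that

$$2^d\ge30nK/\eta,\qquad 6e^{-d/8}\le\delta^3. \tag{3.2}$$

The first algorithm sees $F$ only through approximate values $\tilde u(z)$. We call a value *accurate* if $|\tilde u(z)-u(z)|\le\eta$, or if both are $-\infty$.

ALGORITHM 3.1: Approximate $u=\log\|F\|$ on a square $S$.

Begin with $P=S$, and treat the squares level by level.

- a) Let $P$ have centre $z_P$ and side $a$, and put $r=4a$. Obtain $\tilde u$ at $z_P$ and at $z_j=z_P+r\zeta^j$, $j=1,\dots,K$, where $\zeta=e^{2\pi i/K}$.
- b) Reject $P$ unless these values are finite and $|\tilde u(z_j)-\tilde u(z_P)|\le10n$ for all $j$.
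- c) If $P$ is not rejected, form
$$h_P(z)=\operatorname{Re}\Big[c_0+2\sum_{l=1}^dc_l\Big(\frac{z-z_P}r\Big)^l\Big],\qquad c_l=\frac1K\sum_{j=1}^K\tilde u(z_j)\zeta^{-jl}.$$
- d) Draw $d^3$ independent uniform points in $D(z_P,r)$. Accept $P$ and store $h_P$ if $|\tilde u-h_P|\le\theta$ at these points and at $z_P$. Otherwise reject $P$.
- e) If $P$ is rejected and its side is at most $\delta$ times that of $S$, call it *terminal*. Divide any other rejected square into four, and treat these at the next level.

Step c) reproduces harmonic polynomials of degree at most $d$. As a linear map from the $K$ data to functions on $\bar D(z_P,r)$, it has norm at most $K$ in the maximum norms.

ALGORITHM 3.2: Solve Problem S.

- a) Add $\gamma G$ to $A$, where $G$ is Gaussian and $\gamma=\delta^2/(64n)$. Reduce the sum to Hessenberg form $H=U^H(A+\gamma G)U$. Put
$$M'(z)=\begin{pmatrix}H-zI\\BU\end{pmatrix},\qquad s'(z)=\sigma_n(M'(z)).$$
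- b) Let $S$ be the square $|\operatorname{Re}z|,|\operatorname{Im}z|\le4/\epsilon$. Run Algorithm 3.1 on $S$ for each of the functions $u_1,u_2$ belonging to $M'$, with $(\epsilon/8,\ \epsilon\delta/64)$ in place of $(\epsilon,\delta)$.
- c) When a value at $z$ is requested, compute $M'(z)=QR$ by Givens rotations without pivoting. Draw a uniform random unit vector $x$. With $m=\lceil CL^2/\epsilon\rceil$, compute by triangular solves
$$\ell(z)=-\frac1{2m}\log\|(R^HR)^{-m}x\|_2 .$$
Return $\tilde u_1=\sum_j\log|r_{jj}|$ or $\tilde u_2=\tilde u_1-\ell$, as required.
- d) To evaluate $\hat s(z)$, return $|z|$ if $z\notin S$. Otherwise locate $z$ in both partitions. If it lies in a terminal square $P$, return $e^{\ell(z_P)}$. If not, return $e^{h_1(z)-h_2(z)}$, where $h_1,h_2$ are the two stored polynomials.

**3.3. Error and Cost Analysis.** A general subharmonic function can have deep narrow wells of very small mass, which sampling would miss. The first lemma excludes these for $u=\log\|F\|$.

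LEMMA 3.1. *Let $h$ be harmonic with $u\le h$ on $D(z_0,r)$. Suppose that $u\ge h-\beta$ at some point of $\bar D(z_0,r/2)$, where $\beta\le1/18$. Then $u\ge h-18\beta$ on all of $\bar D(z_0,r/2)$.*

PROOF: Let $w$ be that point, and write $h=\operatorname{Re}\Phi$ with $\Phi$ holomorphic. Choose a linear functional $\phi$ of norm one such that $f=\phi(F)e^{-\Phi}$ satisfies $f(w)=e^{u(w)-h(w)}\ge1-\beta$. Since $|f|\le1$, the harmonic function $1-\operatorname{Re}f$ is nonnegative. Two applications of (P3) bound it by $9\beta$ on $\bar D(z_0,r/2)$. On that disc,

$$u-h\ge\log|f|\ge\log(1-9\beta)\ge-18\beta. \qquad\blacksquare$$

LEMMA 3.2. *If the values are accurate and $\mu(D(z_P,4r))\le\eta$, then $P$ is accepted. In fact $|\tilde u-h_P|\le\theta/2$ in Step d).*

PROOF: Let $h_0$ be the least harmonic majorant of $u$ on $D(z_P,4r)$. By (P2), $u\ge h_0-\eta$ somewhere on $|z-z_P|=2r$. Lemma 3.1 gives

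$$h_0-18\eta\le u\le h_0\qquad\text{on }\bar D(z_P,2r). \tag{3.3}$$

Let $b$ be the maximum of $h_0$ on this disc, and put $g=b-h_0\ge0$. By (P4) and (3.3), $g\le n\log2+18\eta\le n$ at some point of $\bar D(z_P,r)$. By (P3), $g(z_P)\le3n$, and $g\le9n$ on $\bar D(z_P,r)$. So the differences in Step b) are at most $9n+20\eta<10n$.

Because $g\ge0$, the coefficients in

$$g(z)=g(z_P)+2\operatorname{Re}\sum_{l\ge1}g_l\Big(\frac{z-z_P}{2r}\Big)^l$$

satisfy $|g_l|\le g(z_P)\le3n$. Hence $h_0$ is within $6n2^{-d}\le\eta$ of a harmonic polynomial $h_*$ of degree at most $d$ on $\bar D(z_P,r)$. Thus $|\tilde u-h_*|\le20\eta$ at every point used, and $|h_P-h_*|\le20K\eta$. The sum of these bounds is $\theta/2$. ■

LEMMA 3.3. *Suppose that the values are accurate, that $P$ is accepted, and that the set*

$$Z=\{z\in D(z_P,r):|u(z)-h_P(z)|>2\theta\}$$

*has area at most $\pi r^2/(8d^2)$. Then $|u-h_P|\le\epsilon$ on $\bar D(z_P,a)$.*

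PROOF: Normalize $D=D(z_P,r)$ to be the unit disc. We first find a crude upper bound. For any $w\in\mathbb C$, the function $\log\frac{1+|w|}{|z-w|}$ is nonnegative on $D$ and has mean at most $\log2+\frac12$. Its mean over $D\setminus Z$ is therefore less than $3$. Factoring the scalar polynomials $\phi(F)$, where $\phi$ is a functional of norm one, we obtain

$$\sup_Du\le\sup_{D\setminus Z}u+3n.$$

By Step b), $|h_P-\tilde u(z_P)|\le10nK$ on $D$. So the subharmonic function

$$v=\max\{u-h_P-2\theta,\,0\}$$

is at most $20nK+3n<30nK$ on $D$. It vanishes outside $Z$.

The set $Z$ covers at most half of any disc of radius $1/(2d)$. By the mean value inequality, each decrease of the radius of $D$ by $1/(2d)$ at least halves the supremum of $v$. After $d$ such steps, (3.2) gives $v\le\theta$. That is,

$$u\le h_P+3\theta\qquad\text{on }D(z_P,r/2).$$

Acceptance also gives $u(z_P)\ge h_P(z_P)-2\theta$. Lemma 3.1, with $h=h_P+3\theta$ and $\beta=5\theta$, now yields $|u-h_P|\le90\theta<\epsilon$ on $\bar D(z_P,r/4)$. ■

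THEOREM 3.1. *Outside an event of probability at most $\delta$, the following holds provided that all values supplied are accurate. Algorithm 3.1 uses $O(n\epsilon^{-1}L^5)$ values, in $O(L)$ levels, and $O(n\epsilon^{-1}L^6)$ further operations. It partitions $S$ into $O(n\epsilon^{-1}L^2)$ accepted and terminal squares. For each accepted square $P$ of side $a$,*

$$|\,\log\|F(z)\|-h_P(z)\,|\le\epsilon\qquad\text{for }|z-z_P|\le a.$$

PROOF: At any one level, a point lies in at most $33^2$ of the discs $D(z_P,4r)=D(z_P,16a)$. By Lemma 3.2 and (P1), at most $33^2n/\eta=O(nL/\epsilon)$ squares of that level are rejected. There are $O(L)$ levels. Each test uses $O(L^3)$ values and $O(L^4)$ operations. This proves the counts.

The points of Step d) are independent of $h_P$. If the area hypothesis of Lemma 3.3 fails, they all miss $Z$ with probability at most $(1-1/(8d^2))^{d^3}\le e^{-d/8}$. If one of them hits $Z$, then $P$ is rejected. There are at most $6\delta^{-2}$ possible squares, so (3.2) and Lemma 3.3 complete the proof. ■

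The order $n/\epsilon$ cannot be lowered for general $F$. To see this, let $w_1,\dots,w_N$ be a grid of mesh $C\sqrt{\epsilon/n}$ in the unit square. Give $F=(f_1,\dots,f_N)$ the maximum norm, where $f_i(z)=(1+z\bar w_i)^n/(1+|w_i|^2)^{n/2}$. Then

$$|f_i(z)|^2=(1+|z|^2)^n\big(1-\chi(z,w_i)^2\big)^n,\qquad \chi(z,w)^2=\frac{|z-w|^2}{(1+|z|^2)(1+|w|^2)}.$$

Replacing $f_i$ by zero lowers $u(w_i)$ by more than $2\epsilon$. It changes $u$ only where $w_i$ is strictly the nearest grid point in the metric $\chi$, and these $N$ sets are disjoint. A method that takes fewer than $N/10$ values of $u$ visits one of the sets with probability less than $1/10$. So it cannot approximate both $u$ and the corresponding modification within $\epsilon$ with probability $2/3$.

We come to the main result. By floating-point arithmetic we mean the standard model [18], without overflow or underflow, in which each operation has relative error $O(\mathbf u)$.

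THEOREM 3.2. *With probability at least $1-\delta$, Algorithm 3.2 takes*

$$O\big((p+1)n^3\epsilon^{-2}L^7\big)$$

*operations, stores a table of $O(n\epsilon^{-1}L^3)$ numbers, and satisfies (1.1). Each evaluation of $\hat s$ takes $O(L)$ operations. All this holds in floating-point arithmetic with $O(L)$ bits of precision.*

*If $p=0$ and arithmetic is exact, $n^3$ can be replaced by $n^\omega$, for any $\omega>2$ such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations.*

PROOF: *Accuracy of the values.* We start in exact arithmetic. By Markov's inequality, $\|\gamma G\|_F\le\delta/16$ except with probability $\delta^2/16$.

We may imagine the random points drawn in advance for every possible square. This gives $e^{O(L)}$ possible shifts, independent of $G$. For any fixed matrix $X$,

$$\Pr\big(\sigma_n(X+\gamma G)\le t\big)\le n^2t^2/\gamma^2. \tag{3.4}$$

Indeed, on this event some column is within $\sqrt n\,t$ of the span of the others, and for each column this has probability at most $nt^2/\gamma^2$. So there is $t=e^{-O(L)}$ such that $s'\ge t$ at all possible shifts, except with probability $\delta/4$.

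At such a shift put $T=(R^HR)^{-1}$, and let $v$ be a unit eigenvector for its largest eigenvalue $s'^{-2}$. Then

$$|v^Hx|\,s'^{-2m}\le\|T^mx\|_2\le s'^{-2m},\qquad\Pr(|v^Hx|\le\tau)\le n\tau^2. \tag{3.5}$$

For some $\tau=e^{-O(L)}$, we have $|v^Hx|\ge\tau$ at all these shifts, except with probability $\delta/4$. Then $|\ell-\log s'|\le\log(1/\tau)/(2m)\le\eta/4$ if the constant in $m$ is large enough. Here $\eta$ is the tolerance of the two runs in Step b). By (3.1), all values are accurate. So the conclusions of Theorem 3.1 hold for both runs, except with a further probability $\delta/4$.

*Proof of (1.1).* Outside $S$ we have $|s(z)-|z||\le1\le\epsilon s(z)$. If $z$ lies in two accepted squares, then $|\log\hat s(z)-\log s'(z)|\le\epsilon/4$. If $z$ lies in a terminal square $P$, then $P$ has side at most $\delta/8$, and the same bound holds with $s'(z_P)$ in place of $s'(z)$. Since $s$ is Lipschitz and $|s-s'|\le\delta/8$, both cases give

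$$|\hat s(z)-s(z)|\le\tfrac\epsilon2\big(s(z)+\tfrac\delta4\big)+\tfrac\delta4 .$$

*Cost.* Step a) costs $O(n^3)$. Each column of $M'(z)$ has at most $p+1$ entries to annihilate, so one value costs $O((p+1+m)n^2)$. Theorem 3.1 gives the total cost and the size of the table. An evaluation descends two trees of depth $O(L)$ and evaluates two polynomials of degree $O(L)$.

*Rounding errors.* Let $\mathbf u=e^{-C_1L}$. Call an error *negligible* if it is at most $e^{O(L)}\mathbf u$, with a constant independent of $C_1$. Householder reduction, Givens QRD and triangular solution have normwise relative backward errors bounded by a polynomial in $n$ times $\mathbf u$ [18].

Define $M'$ and $s'$ by the computed Hessenberg form. This changes $s'$ negligibly. So $|s-s'|\le\delta/8$ still holds, and $s'\ge t/2$ at all possible shifts. These shifts have modulus $O(1/\epsilon)$, so $M'$ has condition number $e^{O(L)}$ there. Hence rounding the shift and computing $R$ change every singular value by a negligible relative amount.

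Each computed application of $T$, with rescaling of the vector, is an exact application of $T+\Delta$ with $\|\Delta\|_2\le\beta\|T\|_2$ and $\beta$ negligible. The product of the $m$ factors differs from $T^m$ by at most $2m\beta\|T\|_2^m$. For large $C_1$ this is at most $\frac\tau2\|T\|_2^m$. By (3.5) it changes $\ell$ by at most $1/(2m)$, and the values remain accurate.

Finally, the values have modulus $O(nL)$, and the radii satisfy $r\ge e^{-O(L)}$. So forming and evaluating the polynomials $h_P$ causes negligible absolute errors. Lemmas 3.2 and 3.3 apply to the stored polynomials: both the tests and the bound proved for (1.1) leave room for such errors.

*Fast multiplication.* Let $p=0$ and $A'=A+\gamma G$. Almost surely the matrix $W=(e_1,A'e_1,\dots,A'^{\,n-1}e_1)$ is invertible. As in Keller-Gehrig [19], repeated squaring gives $W$, $W^{-1}$ and the companion matrix $\Gamma=W^{-1}A'W$ in $O(n^\omega\log n)$ operations.

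The determinant of $\Gamma-zI$ costs $O(n)$, as does a solve with it or its conjugate transpose. In Step c) use

$$T=(A'-zI)^{-1}(A'-zI)^{-H},\qquad (A'-zI)^{-1}=W(\Gamma-zI)^{-1}W^{-1}.$$

One application of $T$ at each of $n$ shifts of the same level then costs $O(n^\omega)$ in all. There are $O(\epsilon^{-1}L^5)$ such batches, with $m$ steps each. ■

## §4. APPLICATIONS

We first turn the table into a step function.

LEMMA 4.1. *When Algorithm 3.2 succeeds as in Theorem 3.2, $O(n\epsilon^{-3}L^5)$ further operations give a partition of $S$ into $O(n\epsilon^{-3}L^4)$ dyadic squares $P$, of sides $a_P$, and numbers $s_P$ such that*

$$|s_P-s(z)|\le\epsilon s(z)+\delta\qquad\text{for }|z-z_P|\le4a_P. \tag{4.1}$$

PROOF: Take the common refinement of the two partitions. As they are dyadic, its size is at most the sum of their sizes. For a terminal square, $s_P=e^{\ell(z_P)}$ satisfies (4.1), because $4a_P\le\delta/2$.

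Consider any other square, of side $a$. Within distance $a/4$ of it, the harmonic function $h=h_1-h_2$ satisfies $|h-\log s'|\le\epsilon/4$ and $h\le b:=\log(20/\epsilon)$. Divide the square into $O(L^2/\epsilon^2)$ dyadic squares $P$ of side at most $c\epsilon a/L$, and put $s_P=e^{h(z_P)}$. For small $c$, (P3) applied to $b-h$ gives

$$|h(z)-h(z_P)|\le\frac{\epsilon}{80L}\big(b-h(z_P)\big)\qquad\text{for }|z-z_P|\le4a_P .$$

If $b-h(z_P)\le10L$, then $|\log s_P-\log s'(z)|\le3\epsilon/8$, and (4.1) follows. Otherwise $h\le b-9L$ on this disc, so both $s_P$ and $s(z)$ lie in $[0,\delta]$. ■

THEOREM 4.1. *Under the normalization of Problem S, each of the following quantities $q$ can be computed with error at most $\epsilon q+\delta$, with probability at least $1-\delta$, in $O((p+1)n^3\epsilon^{-3}L^7)$ operations. In (b)–(d), $p=0$.*

*(a) The distance to uncontrollability of $(A^H,B^H)$, namely $\min_zs(z)$.*

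*(b) The separation $\mathrm{sep}_\lambda(A,\tilde A)=\min_z\max\{\sigma_n(A-zI),\sigma_n(\tilde A-zI)\}$, where $\tilde A\in\mathbb C^{n\times n}$ and $\|\tilde A\|_2\le1$.*

*(c) The Kreiss constant $\sup_{\operatorname{Re}z>0}\operatorname{Re}z/s(z)$, provided that $s(z)\ge\delta$ for $\operatorname{Re}z\ge0$.*

*(d) Wilkinson's distance $w$, the spectral norm distance from $A$ to the matrices with a multiple eigenvalue.*

PROOF: It suffices to reach errors $O(\epsilon q+\delta)$ with probability $1-O(\delta)$.

In (a) and (b) the minimum is attained in $|z|\le2$. For (a) take $\min_Ps_P$. For (b) minimize the larger of the two step functions over their common refinement.

For (c) use Lemma 4.1 with $\epsilon\delta$ in place of $\delta$. Then (4.1) is a relative error bound in the right half-plane. The Kreiss constant is at least $1$, and the quotient is at most $1+\epsilon$ outside $S$. So we may take the larger of $1$ and $\max_P\max_{z\in P}\operatorname{Re}z/s_P$.

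For (d) we use the theorem of Alam and Bora [20]. For $0\le t<w$, the set $\{s\le t\}$ has $n$ components, each containing one eigenvalue. For $t>w$, it has fewer than $n$ components.

Let $\Omega_t$ be the union of the closed squares with $s_P\le t$. Mark the squares with $s_P\le\delta$. By (4.1), every eigenvalue lies in a marked square, every marked square lies in $\{s\le4\delta\}$, and

$$\Omega_t\subset\Big\{s\le\frac{t+\delta}{1-\epsilon}\Big\},\qquad S\cap\{s\le t\}\subset\Omega_{(1+\epsilon)t+\delta}.$$

Let $\hat w$ be the least $t\ge\delta$ for which fewer than $n$ components of $\Omega_t$ contain marked squares. The first inclusion gives $\hat w\ge(1-\epsilon)w-\delta$.

The set $\{s\le w+4\delta\}$ contains all marked squares and has fewer than $n$ components. It lies in $S$, since $w\le1$. So the second inclusion gives $\hat w\le(1+\epsilon)w+7\delta$.

To find $\hat w$, insert the squares in increasing order of $s_P$ and merge components. Each square touches at most eight squares that are not smaller than itself, so this costs $O(L)$ per square on average. ■

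The methods of [7]–[10] are designed to deliver many digits. Theorem 4.1 improves the dependence on $n$ at fixed accuracy. For Problem S itself, the cost of further digits is polylogarithmic at every shift where few singular values cluster at the bottom.

THEOREM 4.2. *Let $p=0$, $\|A\|_2\le1$, $1\le k<n$ and $L=\log(n/\delta)$, and let arithmetic be exact. With probability at least $1-\delta$, a preprocessing of $O(kn^3L^7)$ operations allows $s(z)$ to be computed within $\delta$, in $O(k^3L^2)$ operations, at every $z$ with*

$$\sigma_{n-k}(A-zI)\ge2s(z). \tag{4.2}$$

PROOF: Put $\delta'=\delta/100$, and apply Lemma 4.1 with $(1/10,\delta')$ in place of $(\epsilon,\delta)$. Condition (4.2) implies $|z|\le3$. Move $z$ by at most $\delta'$ to a point $z'$ of a fixed grid with $O(\delta^{-2})$ points, and find a square $P$ containing $z'$. If $s_P\le\delta/2$, return $0$.

Otherwise (4.1) gives $s_P/2\le s\le2s_P$ on $\bar D(z_P,4a_P)$. Hence

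$$T(x,y)=s_P^2\,\big(A^H-(x-iy)I\big)^{-1}\big(A-(x+iy)I\big)^{-1}$$

is holomorphic, with norm at most $4$, on the complex bidisc of radius $2a_P$ about $(\operatorname{Re}z_P,\operatorname{Im}z_P)$. At the real point corresponding to $z'$ it is positive definite, and its eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ satisfy

$$\lambda_1=s_P^2/s(z')^2\in[\tfrac14,4],\qquad\lambda_{k+1}\le\lambda_1/2 .$$

Let $V$ hold orthonormal eigenvectors for $\lambda_1,\dots,\lambda_k$. They can be chosen to depend only on $A$ and $z'$.

Draw one Gaussian $n\times k$ matrix $Y$. By Markov's inequality, (3.4) and a union bound, there is $\Lambda=e^{O(L)}$ such that $\|Y\|_2\le\Lambda$ and $\|(V^HY)^{-1}\|_2\le\Lambda$ at all the grid points concerned, except with probability $\delta/2$. Choose $j=O(L)$ with $2^{-j}\Lambda^4\le\delta'$, and put $\tau=4^{-j-1}\Lambda^{-2}\delta'$.

The functions $X_i=Y^HT^iY$, $i=j,j+1$, are bounded by $4^{j+1}\Lambda^2$ on the bidisc, whose radius is four times the half-side of $P$. So tensor Chebyshev interpolation of degree $O(L)$ gives Hermitian $\tilde X_i$ with $\|\tilde X_i-X_i\|_2\le\tau/5$ on $P$. Using a Hessenberg form of $A$, we precompute these in $O(kn^2L^3)$ operations for each of the $O(nL^4)$ squares with $s_P>\delta/2$.

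At $z'$ put

$$\hat\lambda=\max_{v\ne0}\frac{v^H\tilde X_{j+1}v}{v^H(\tilde X_j+\tau I)v}.$$

Since $X_{j+1}\preceq\lambda_1X_j$ and $\lambda_1\ge1/4$, we have $\hat\lambda\le\lambda_1$.

For the lower bound take $v=(V^HY)^{-1}e_1$. Then $Yv=Ve_1+v_\perp$, where $V^Hv_\perp=0$ and $\|v_\perp\|_2\le\Lambda^2$. Therefore

$$v^HX_{j+1}v\ge\lambda_1^{j+1},\qquad v^HX_jv\le(1+\delta')\lambda_1^j,\qquad\tau\|v\|_2^2\le\delta'\min\{\lambda_1^j,\lambda_1^{j+1}\}.$$

It follows that $\hat\lambda\ge(1-3\delta')\lambda_1$. As $s(z')\le5$, the number $s_P\hat\lambda^{-1/2}$ is within $11\delta'$ of $s(z)$.

Evaluating the interpolants costs $O(k^2L^2)$. Bisection with Cholesky tests finds $\hat\lambda$ to relative accuracy $\delta'$ in $O(k^3L)$ operations, and the total error is then less than $\delta$. ■

## §5. CONCLUDING REMARKS

(i) The results are worst-case complexity bounds. We have not optimized the constants or the powers of $L$, and we report no numerical tests.

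(ii) Theorem 3.1 uses only the degree of $F$. Applied to the adjugate and the determinant, it covers the inverse of any regular matrix polynomial in any norm, once values can be supplied.

(iii) We do not know whether the factor $p+1$ in Theorem 3.2, or the gap condition (4.2), can be removed.
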